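\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\df}{\hat{\mathsf{df}}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hp}{\hat\psi}
\newcommand{\ep}{\varepsilon}
\newcommand{\px}{\mathsf p}

\title[Out-of-sample error of non-convex M-estimators]{Out-of-sample error estimation for non-convex M-estimators computed by first-order methods}
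\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In linear regression with Gaussian covariates and dimension $p$ of the order of the sample size $n$, Bellec's estimate recovers the out-of-sample error of convex $M$-estimators from the residuals and two Jacobian traces. We extend it to weakly convex, piecewise smooth losses and separable penalties, such as Tukey's biweight, SCAD and MCP, for a well-conditioned covariance and a bounded signal. Consider any algorithm that uses $o(n)$ matrix--vector products with the design. With high probability, the estimate has vanishing error whenever the output passes a certificate that can be checked on the data. The certificate asks for a bounded approximate stationary point with Hessian bounded below, degrees of freedom of order $n$, few coordinates near kinks, and two inequalities between the traces and the concavity of the loss and penalty. Neither stability of the algorithm nor uniqueness of the local minimum is assumed. Under the same conditions, generalized cross-validation is consistent, the de-biased estimator is approximately Gaussian, and the fixed-point equations of the convex theory hold.

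The restriction on computation cannot be removed. We exhibit a penalized least-squares problem whose global minimizer passes the certificate while the estimate is wrong. As a by-product, approximate minimization of that problem requires order $n$ matrix--vector products.

\smallskip
\noindent\emph{Keywords:} non-convex $M$-estimators, out-of-sample error, local minima, degrees of freedom, query complexity.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that the data follow the linear model
\begin{equation}
y=X\beta+\ep ,
\end{equation}
in which the rows $x_1,\dots,x_n\in\R^p$ of $X$ are independent $N(0,\Sigma)$ vectors, $p$ and $n$ are comparable, and the noise $\ep$ is independent of $X$ but otherwise arbitrary. An estimate $\hb$ is obtained by running an optimization algorithm on
\begin{equation}\label{eq:F}
F(b)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b),\qquad g(b)=\frac1n\sum_{j=1}^p g_j(\sqrt n\,b_j).
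\end{equation}
The quantity to be estimated is its out-of-sample error $R=\|\Sigma^{1/2}(\hb-\beta)\|^2$. For convex $\rho$ and $g$, Bellec \cite{bellec} proposed
\begin{equation}\label{eq:Rhat}
\hat R=\tr[V]^{-2}\big\{\|\hp\|^2(2\df-p)+\|\Sigma^{-1/2}X^\top\hp\|^2\big\},
\end{equation}
where $\psi=\rho'$, $\hp=\psi(y-X\hb)$, $V=\partial\hp/\partial y$ and $\df=\tr[\partial(X\hb)/\partial y]$. He proved error bounds of order $n^{-1/2}$ under strong convexity or sparsity, and left open the description of the pairs $(\rho,g)$ for which such results hold. Convexity serves to make the minimizer a Lipschitz function of the data, so that Stein's formula applies. It is also assumed in the subsequent works \cite{bellecshen,bellecalo}.

Redescending losses and folded concave penalties \cite{fanli,zhang} are not convex. The objective may then have many local minima, and the one returned by a solver may jump when the data move. Formula \eqref{eq:Rhat} can still be evaluated at any non-degenerate local minimum. However, jumps are known to create degrees of freedom that Jacobians do not record \cite{mikkelsen}, so it is not clear that the formula should be believed.

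Rigorous work on non-convex problems has mostly followed two routes. The first studies the landscape. It gives conditions under which all stationary points are close to $\beta$ \cite{loh}, bounds the number of local minima by the Kac--Rice formula \cite{asgari}, or identifies the global minimum under a replicon condition \cite{vilucchio}. The second follows a given iteration with Lipschitz updates \cite{cmw,bellectan,hanxu,tanbellec}. The risk estimates obtained in this way use the whole trajectory, and their guarantees deteriorate with the number of steps. In statistical physics, approximate cross-validation for SCAD and MCP has been studied by the cavity method, and its instability has been linked to replica symmetry breaking \cite{obuchi}. None of these results says whether \eqref{eq:Rhat} is correct at the local minimum where an arbitrary solver stops after a long run.

\medskip
\paragraph{\bf Contributions.}
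We show that the answer depends on the cost of finding the local minimum. Theorem~\ref{thm:main} concerns every algorithm that accesses $X$ through $o(n)$ adaptively chosen products $Xb$ and $X^\top u$. The algorithm may be discontinuous, may restart, may select among its runs, and may perform unlimited computation between products. If its output passes the certificate of Definition~\ref{def:cert}, then $\hat R-R$ is small, outside an event of vanishing probability. For MCP with concavity $\kappa$, square loss and $\Sigma=I_p$, the main requirements of the certificate are that the Hessian on the active set be positive definite and that
\[
1-\df/n>\kappa ,
\]
both with some room. Under the same conditions we obtain the other main conclusions of the convex theory: consistency of generalized cross-validation, approximate normality after de-biasing, and the fixed-point equations of \cite{donoho,thrampoulidis}.

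Theorem~\ref{thm:example} shows that these conclusions are not properties of local minima as such. In an explicit example, the global minimizer passes the certificate and $\hat R$ is far from $R$. Together, the two theorems say that certified local minima with a misleading error estimate exist, but that order $n$ products are needed to find one. Since $n$ products reveal $X$, this order is optimal.

The closest result in spirit that we know of is due to Huang and Sellke \cite{huang}, who show that low-degree algorithms do not find stable local optima of spin glasses; see \cite{muller} for the physical picture of marginal stability. Their argument relies on the stability of the algorithm under perturbations of the disorder, which we do not assume. The query model was used for eigenvector problems in \cite{simchowitz}. Our proof starts from Bolthausen's conditioning technique \cite{bolthausen,bayati}. Its new part is an induction that runs backward from the last query and whose constants do not depend on the number of queries.

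\medskip
\paragraph{\bf Organization.}
Section~\ref{sec:main} states the two theorems and derives Theorem~\ref{thm:main} from four propositions. These are proved in Sections~\ref{sec:gauss}--\ref{sec:induction}. Section~\ref{sec:example} proves Theorem~\ref{thm:example}.

\medskip
\paragraph{\bf Notation.}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\phi_{\min}$ is the smallest eigenvalue. Scalar functions act on vectors entrywise. For $\theta\in\R^k$ and an interval of indices $I$, the vector $\theta_I$ agrees with $\theta$ on $I$ and vanishes elsewhere. A constant $L\ge2$ is fixed. Unless stated otherwise, $C,c>0$ depend only on $L$ and may change between occurrences, and $O(u)$ is a number or vector of norm at most $Cu$. We put
\[
W=n^{-1/2}X\Sigma^{-1/2},\qquad h=\Sigma^{1/2}(\hb-\beta),\qquad r=n^{-1/2}\hp .
\]
Thus $W$ has independent $N(0,1/n)$ entries and $R=\|h\|^2$. For $\ell\in\{1,2\}$ we write $\ell'=3-\ell$. Gaussian concentration, the Gaussian Poincar\'e inequality \cite{blm} and the usual tail bounds for singular values of Gaussian matrices \cite{davidson} are used freely.

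\section{Main result}\label{sec:main}

\subsection{Assumptions}

For $\kappa\in[0,L]$, call $f:\R\to\R\cup\{+\infty\}$ \emph{$\kappa$-regular} if $f(u)+\kappa u^2/2$ is proper, closed and convex, and if the map
\[
\px_f(m)=\argmin_{u\in\R}\{f(u)+(\kappa+1)u^2/2-mu\}
\]
has an $L$-Lipschitz derivative on each component of the complement of a finite set $\mathcal K_f$ of \emph{kinks}. The map $\px_f$ is nondecreasing and $1$-Lipschitz, and $\px_f'$ denotes its right derivative. We let $\partial f(u)$ be the subdifferential of $f(u)+\kappa u^2/2$, shifted by $-\kappa u$.

If $s\in\partial f(u)$ and $m=s+(\kappa+1)u$, then $u=\px_f(m)$. The \emph{margin} of $f$ at $(u,s)$ is the distance from $m$ to $\mathcal K_f$, which is infinite if there are no kinks. The \emph{curvature} is $1/\px_f'(m)-\kappa-1\in[-\kappa,+\infty]$. It equals $f''(u)$ where $f$ is twice continuously differentiable, and it is infinite when $s$ is interior to $\partial f(u)$.

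\begin{assumption}[Loss and penalty]\label{as:loss}
The loss $\rho$ is $\kappa_\rho$-regular and differentiable, and $\psi=\rho'$ is $1$-Lipschitz. Each $g_j$ is $\kappa_g$-regular.
\end{assumption}

A function with $f''\ge-\kappa$ and $L$-Lipschitz $f''$ is $\kappa$-regular. This covers the square, Cauchy, Welsch and Tukey losses. A continuous, piecewise quadratic function on a closed interval is also $\kappa$-regular if it has finitely many pieces and $f+\kappa u^2/2$ is convex. This covers the Huber and Hampel losses, the $\ell_1$ norm, SCAD, MCP and box constraints. Nothing here forces $F$ to be convex.

\begin{assumption}[Probability distribution]\label{as:dist}
The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\ep$ is independent of $X$. The ratio $p/n$ and the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\|\beta\|\le L$.
\end{assumption}

\begin{assumption}[Algorithm]\label{as:alg}
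The algorithm starts from $y$ and a random seed independent of $(X,\ep)$. In each of $k$ rounds it chooses $b\in\R^p$ and $u\in\R^n$ and receives $Xb$ and $X^\top u$. It then returns $\hb$. All its choices are measurable functions of what it has seen, and they may also depend on $(\Sigma,\rho,g,\beta,\ep)$.
\end{assumption}

Proximal gradient methods, with or without momentum and line search, are of this form. So are approximate message passing, reweighting schemes with iterative inner solvers, and continuation along a grid of tuning parameters. Coordinate descent spends $p$ rounds on one sweep and is not covered by the budget $k=o(n)$ below.

\subsection{Jacobians and the certificate at the observed data}

Let $\hat s_j$ be the point of $\partial g_j(\sqrt n\hb_j)$ closest to $n^{-1/2}(X^\top\hp)_j$. Let $H_j$ be the curvature of $g_j$ at $(\sqrt n\hb_j,\hat s_j)$. The active set is $S=\{j:H_j<\infty\}$, and $H=\diag(H_j)_{j\in S}$. Let $D$ be the diagonal matrix of the right derivatives $\psi'(y_i-x_i^\top\hb)$, which are the curvatures of $\rho$ at the residuals. With $X_S$ the submatrix of active columns, set
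\begin{equation}\label{eq:jac}
\mathcal H=\tfrac1nX_S^\top DX_S+H,\qquad
\df=\tfrac1n\tr[X_S\mathcal H^{-1}X_S^\top D],\qquad
V=D-\tfrac1nDX_S\mathcal H^{-1}X_S^\top D .
\end{equation}
These expressions come from differentiating the stationarity conditions, and they do not involve the algorithm. We define $\hat R$ by \eqref{eq:Rhat} and \eqref{eq:jac}, and put
\[
\hat v=\tr[V]/n,\qquad \hat a=\df/\tr[V].
\]

\begin{definition}\label{def:cert}
For $\delta\in(0,1)$, the point $\hb$ is \emph{$\delta$-certified} if the quantities above are well defined and the following hold.
\begin{enumerate}
\item[(C1)] $\|n^{-1}X^\top\hp-n^{-1/2}\hat s\|\le\delta$, $\|\hb\|\le L$ and $\|r\|\le L$.
\item[(C2)] $\phi_{\min}(\mathcal H)\ge1/L$ and $\df\ge n/L$.
\item[(C3)] $\hat v\,\phi_{\min}(\Sigma)\ge\kappa_g+1/L$ and $1/\hat a\ge\kappa_\rho+1/L$.
\item[(C4)] For every $u\ge\delta$, at most $Lun$ of the margins of $g_j$ at $(\sqrt n\hb_j,\hat s_j)$, $j\le p$, and of $\rho$ at $(y_i-x_i^\top\hb,\hp_i)$, $i\le n$, are less than or equal to $u$.
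\end{enumerate}
\end{definition}

Apart from $\phi_{\min}(\Sigma)$, these conditions involve only the data. Condition (C4) is empty for smooth losses and penalties. Since $V\preceq D\preceq I_n$, a certified point has $L^{-2}\le\hat v\le1$ and $L^{-1}\le\hat a\le L$.

Condition (C3) makes two auxiliary problems convex. Call $(a,v)$ \emph{admissible} if $a\ge1/(2L)$, $v\le2$, and (C3) holds with $(a,v)$ in place of $(\hat a,\hat v)$. For such a pair, the maps
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta_1(z)&=\argmin_{w\in\R^p}\big\{\tfrac v2\|w\|^2-z^\top w+g(\beta+\Sigma^{-1/2}w)\big\},&& z\in\R^p,\\
\eta_2(z)&=n^{-1/2}\,\psi\big((\mathrm{id}+a\psi)^{-1}(\ep+\sqrt n\,z)\big),&& z\in\R^n,
\end{aligned}
\end{equation}
are single-valued and $C$-Lipschitz.

\subsection{Main result}

Define the de-biased estimator $\hb^{d}=\hb+\Sigma^{-1}X^\top\hp/\tr[V]$ and the adjusted residual $\hat e=y-X\hb+\hat a\hp$. Below, $\E_\zeta$ integrates only over independent vectors $\zeta_1\sim N(0,I_p/n)$ and $\zeta_2\sim N(0,I_n/n)$.

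\begin{theorem}\label{thm:main}
There are $C,c>0$, depending only on $L$, with the following property. Let Assumptions~\ref{as:loss}--\ref{as:alg} hold, let $\delta\in(0,c]$, and suppose that $1\le k\le\delta^3n$. Fix a $1$-Lipschitz function $\Phi:\R^p\times\R^n\to\R$, which may depend on $(\beta,\ep)$. With probability at least $1-Ce^{-c\delta^2n}$, either $\hb$ is not $\delta$-certified or all of the following hold.
\begin{enumerate}
\item[(i)] $|\hat R-R|\le C\delta^c$.
\item[(ii)] $\big|\Phi\big(\hat v\Sigma^{1/2}(\hb^d-\beta),\,n^{-1/2}(\hat e-\ep)\big)-\E_\zeta\Phi\big(\|r\|\zeta_1,\|h\|\zeta_2\big)\big|\le C\delta^c$.
\item[(iii)] Some $(\alpha,\sigma,a,v)$ within $C\delta$ of $(\|h\|,\|r\|,\hat a,\hat v)$, with $(a,v)$ admissible, satisfies up to errors $C\delta^c$ the equations
\begin{equation}\label{eq:system}
\begin{aligned}
\alpha^2&=\E_\zeta\|\eta_1(\sigma\zeta_1)\|^2,&\qquad a\sigma&=\E_\zeta[\zeta_1^\top\eta_1(\sigma\zeta_1)],\\
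\sigma^2&=\E_\zeta\|\eta_2(\alpha\zeta_2)\|^2,& v\alpha&=\E_\zeta[\zeta_2^\top\eta_2(\alpha\zeta_2)].
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

If $k=o(n)$, any tolerance $\delta\to0$ with $\delta\ge(k/n)^{1/3}$ gives vanishing errors. The failure probability also vanishes, because $\delta^2n\ge n^{1/3}$.

The theorem has two limitations that should be kept in mind. The exponent $c$ is small, so the rate $n^{-1/2}$ of \cite{bellec} is not recovered. Also, the theorem does not assert that a given solver reaches a certified point; this has to be checked on the data.

\subsection{Generalized cross-validation, tuning and fixed-point equations}

Take $\Phi(z_1,z_2)=\|n^{-1/2}\ep+z_2\|$ in (ii). By the Poincar\'e inequality, the mean and the root mean square of this norm differ by $O(n^{-1/2})$. Hence, at a certified point,
\[
n^{-1/2}\|\hat e\|=\big(\|\ep\|^2/n+R\big)^{1/2}+O(\delta^c).
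\]
The left side does not involve $\Sigma$. For the square loss $\hat e=(y-X\hb)/(1-\df/n)$, so this is the consistency of generalized cross-validation.

A union bound extends the theorem to $M$ pairs $(\rho,g)$ with one fit each, at the price of a factor $M$ in the failure probability. The certified fit with the smallest $\hat R$ then has error within $2C\delta^c$ of the best certified fit.

For convex problems, \eqref{eq:system} is a form of the system that characterizes the minimizer \cite{donoho,thrampoulidis}. For non-convex problems it is the replica symmetric prediction. Part (iii) says that a certified point found with $o(n)$ products obeys this prediction, whatever the rest of the landscape looks like.

\subsection{Can the restriction on the algorithm be removed?}

It cannot, as the following penalty shows. It is a smoothing of $|u^2-1|/16$ and promotes binary coefficients:
\[
g_0(u)=\tfrac1{16}\Big(\sqrt{(u^2-1)^2+\gamma^{-4}}-\gamma^{-2}\Big).
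\]

\begin{theorem}\label{thm:example}
For every large enough integer $\gamma$ there are $L,C,c>0$, depending only on $\gamma$, with the following property. Let $p=\gamma n$, $\Sigma=I_p$, $\rho(u)=u^2/2$ and $g_j=g_0$, with $\kappa_\rho=0$ and $\kappa_g=1/8$. Let $\ep$ be deterministic with $\|\ep\|^2\le e^{-\gamma/2}n$. Each of the following has probability at least $1-Ce^{-cn}$.
\begin{enumerate}
\item[(i)] For $\beta=0$, we have $\min F\le e^{-\gamma/4}$. Every global minimizer is $\delta$-certified for all $\delta\in(0,1)$, and it satisfies $\hat R\le1$ and $R\ge\gamma-1$.
\item[(ii)] For $\beta=0$, the output of any given algorithm with $k\le cn$ rounds has $F(\hb)>\gamma^{-4}$.
\item[(iii)] For $\beta\in\{\pm n^{-1/2}\}^p$ and $\delta\in(0,1)$, gradient descent started at $\beta$, with a suitable constant step size, reaches a $\delta$-certified point within $C\delta^{-2}$ steps.
\end{enumerate}
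\end{theorem}

Part (ii) is an unconditional lower bound for optimization. Part (iii) shows that certified points can be reached within the budget for the same non-convex penalty.

\subsection{Proof ingredients}\label{sec:ingredients}

We condition on $\ep$ and the seed, and take $\delta$ smaller than a constant depending on $L$. Products with $X$ are equivalent to products with $W$. We add one round at the start to compute $X\beta$, hence $y$, and two rounds at the end to compute $Wh$ and then $W^\top r$. The new number of rounds is still called $k$, so $k\le4\delta^3n<\min(n,p)$.

By Gram--Schmidt we may assume that round $t$ returns $Wq_{1,t}$ and $W^\top q_{2,t}$, where the matrices $Q_\ell=[q_{\ell,1},\dots,q_{\ell,k}]$ have orthonormal columns. A redundant query is replaced by a new direction. Then $h$ lies in the range of $Q_1$, and $r$ lies in the range of $Q_2$.

The first ingredient is the conditioning argument of \cite{bolthausen,bayati}. As in \cite{liwei}, the innovations are completed to full Gaussian vectors.

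\begin{proposition}\label{prop:rep}
On an enlarged probability space there are a filtration $(\cF_t)$ and matrices $Z_\ell=[\zeta_{\ell,1},\dots,\zeta_{\ell,k}]$ with the following properties. The queries $q_{\ell,t}$ are $\cF_{t-1}$-measurable. The answers of round $t$ and the vectors $\zeta_{\ell,t}$ are $\cF_t$-measurable. The pair $(\zeta_{1,t},\zeta_{2,t})$ is $N(0,I_{p+n}/n)$ and independent of $\cF_{t-1}$. Moreover,
\begin{equation}\label{eq:rep}
W^\top Q_2=Z_1-Q_1Z_2^\top Q_2-Q_1E^\top,\qquad -WQ_1=Z_2-Q_2Z_1^\top Q_1+Q_2E,
\end{equation}
where the $k\times k$ matrix $E$ has independent $N(0,1/n)$ entries, given by $E_{st}=\zeta_{1,s}^\top q_{1,t}$ for $s\ge t$ and $E_{st}=-q_{2,s}^\top\zeta_{2,t}$ for $s<t$.
\end{proposition}

The second ingredient linearizes the maps \eqref{eq:eta} against a Gaussian direction. Let $\Gamma$ consist of the columns of $\Sigma^{1/2}$ indexed by $S$. For symmetric $M\in\R^{p\times p}$ put $\cR(M)=\Gamma(\Gamma^\top M\Gamma+H)^{-1}\Gamma^\top$ whenever the inverse exists.

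\begin{proposition}\label{prop:lin}
Fix an admissible $(a,v)$. Each $\eta_\ell$ has a symmetric version $J_\ell$ of its Jacobian, defined everywhere and with $\|J_\ell\|_{op}\le C$, and a deterministic set of \emph{good} points, such that the following hold. The index $\ell$ is omitted in \textup{(ii)} and \textup{(iii)}.
\begin{enumerate}
\item[(i)] If $\hb$ is $\delta$-certified, then $z_1=n^{-1/2}\Sigma^{-1/2}\hat s+vh$ and $z_2=ar-Wh$ are good, and
\[
\eta_1(z_1)=h,\quad\eta_2(z_2)=r,\quad J_1(z_1)=\cR(vI_p),\quad J_2(z_2)=D(I_n+aD)^{-1}.
\]
\item[(ii)] If $z$ is good, then $\|J(z')-J(z)\|_F\le C\sqrt n\,(\|z'-z\|+\delta)^{1/6}$ for all $z'$.
\item[(iii)] Fix vectors $z_0,w$ and a scalar $\lambda$ with $\|w\|+|\lambda|\le C$, and let $\zeta\sim N(0,I/n)$. With probability at least $1-Ce^{-c\delta^2n}$,
\begin{gather}
\big|\zeta^\top\eta(z_0+\lambda\zeta)-\tfrac\lambda n\tr J(z_0+\lambda\zeta)\big|\le C\delta\big(1+\|\eta(z_0+\lambda\zeta)\|^2\big),\label{eq:stein}\\
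\|J(z_0)\zeta\|\le n^{-1/2}\|J(z_0)\|_F+\delta,\qquad|\zeta^\top J(z_0)w|\le\delta,\label{eq:fresh}
\end{gather}
and, simultaneously for all $u>0$ and all $z',z''$ such that $z_0,z',z''$ lie within distance $u$ of a common good point,
\begin{equation}\label{eq:taylor}
\big|\zeta^\top\big[\eta(z')-\eta(z'')-J(z_0)(z'-z'')\big]\big|\le C(u+\delta)^{1/6}\|z'-z''\|.
\end{equation}
\end{enumerate}
\end{proposition}

The third ingredient turns the lower bound on the Hessian into a contraction. Its last inequality is the analogue of the de Almeida--Thouless condition \cite{at}.

\begin{proposition}\label{prop:trace}
With probability at least $1-Ce^{-c\delta^2n}$, the following holds if $\hb$ is $\delta$-certified. For every admissible $(a,v)$ with $|a-\hat a|\le\delta$ and $|v-\hat v|\le\delta$, writing $\tau_\ell=n^{-1/2}\|J_\ell(z_\ell)\|_F$,
\[
\tfrac1n\tr J_1(z_1)=a+O(\delta),\qquad\tfrac1n\tr J_2(z_2)=v+O(\delta),\qquad c\le\tau_\ell\le C,\qquad\tau_1\tau_2\le1-c.
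\]
\end{proposition}

By \eqref{eq:rep}, each $z_\ell$ is approximately a Gaussian combination $Z_\ell\theta^\ell$ minus a term $Q_\ell d^{\ell'}$ that carries the memory of the search. The theorem amounts to showing that this memory is negligible. If $d^{\ell'}$ vanished after time $t$, then $z_\ell$ would depend on $\zeta_{\ell,t}$ only through the Gaussian combination, and Stein's formula would force the $t$-th entry of $d^\ell$ to vanish as well. The last ingredient, which is deterministic, makes this backward induction stable over arbitrarily many steps.

\begin{proposition}\label{prop:back}
Let $K\ge2$, $\mu\in(0,1/2)$, $\nu>0$ and $\omega(u)=Ku^{1/6}$. For $\ell=1,2$, let $\theta^\ell,d^\ell,\Delta^\ell\in\R^k$ with $\|\theta^\ell\|\le K$. Put
\[
A_t^\ell=\|\theta^\ell_{[t,k]}\|,\qquad A_t=\max_\ell A_t^\ell,\qquad N_t=\max_\ell\|d^\ell_{[t,k]}\|,\qquad A_{k+1}=N_{k+1}=0.
\]
Suppose that for both $\ell$, all $t\le k$, all $s\in(t,k]$ and all unit vectors $\xi$ supported in $[t,k]$,
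\begin{align}
|\xi^\top d^\ell-\Delta_t^\ell\,\xi^\top\theta^\ell|&\le\big[1-2\mu+\omega(N_{t+1}+|\xi^\top\theta^\ell|)\big]N_{t+1}+\nu,\label{eq:a}\\
|\Delta_t^\ell|&\le\omega(N_{t+1})+\nu,\label{eq:b}\\
|\Delta_t^\ell-\Delta_s^\ell|\,A_s^\ell&\le\omega(N_{t+1}+A_s)\,N_{t+1}+\nu,\label{eq:c}\\
A_t&\le K(A_t^\ell+N_t)+\nu.\label{eq:d}
\end{align}
If $\nu\le c$, then $N_1\le C\nu^c$. Here $C,c>0$ depend only on $(K,\mu)$, and not on $k$.
\end{proposition}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: decomposition.} With probability at least $1-Ce^{-c\delta^2n}$, the conclusion of Proposition~\ref{prop:trace} holds, the matrices $W,Z_1,Z_2$ have operator norm at most $C$, and $\|E\|_{op}\le C\delta$. Work on this event and suppose that $\hb$ is $\delta$-certified. The rounded values $a=\delta\lfloor\hat a/\delta\rfloor$ and $v=\delta\lceil\hat v/\delta\rceil$ are admissible. Put $(w_1,w_2)=(h,r)$ and $(\chi_1,\chi_2)=(a,v)$.

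Fix a deterministic $\delta$-net $\mathcal N$ of a ball of large constant radius in $\R^k$, with $|\mathcal N|\le(C/\delta)^k$. Choose $\theta^\ell,d^\ell\in\mathcal N$ such that
\begin{equation}\label{eq:coef}
\theta^\ell=Q_{\ell'}^\top w_{\ell'}+O(\delta),\qquad d^\ell=Z_\ell^\top w_\ell-\chi_\ell\theta^\ell+O(\delta).
\end{equation}
In particular $w_\ell=Q_\ell\theta^{\ell'}+O(\delta)$. By (C1), $z_1=W^\top r+vh+O(\delta)$. Multiplying the identities \eqref{eq:rep} by $Q_2^\top r$ and $Q_1^\top h$ respectively, we get
\begin{equation}\label{eq:decomp}
z_\ell=Z_\ell\theta^\ell-Q_\ell d^{\ell'}+O(\delta).
\end{equation}
Delete the memory after time $t$ by setting
\[
z_\ell^t=Z_\ell\theta^\ell-Q_\ell d^{\ell'}_{[1,t]},\qquad\Delta_t^\ell=\tfrac1n\tr J_\ell(z_\ell^t)-\chi_\ell .
\]
Then $\|z_\ell-z_\ell^t\|\le\|d^{\ell'}_{[t+1,k]}\|+C\delta$, and therefore $\|\eta_\ell(z_\ell^t)\|\le C$. Define $A^\ell_t,A_t,N_t$ as in Proposition~\ref{prop:back}.

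\emph{Step 2: a union bound.} In this step, regard $\theta^\ell,d^\ell\in\mathcal N$ and the admissible pair $(a,v)\in(\delta\mathbb N)^2$ as deterministic. Let $\xi$ be a deterministic unit vector supported in $[t,k]$, and put
\begin{equation}\label{eq:split}
\zeta=Z_\ell\xi,\qquad\lambda=\xi^\top\theta^\ell,\qquad z_0=z_\ell^t-\lambda\zeta=Z_\ell(\theta^\ell-\lambda\xi)-Q_\ell d^{\ell'}_{[1,t]}.
\end{equation}
The columns $t,\dots,k$ of $Z_\ell$ are independent Gaussian vectors, jointly independent of $\cF_{t-1}$. The first $t$ columns of $Q_\ell$ are $\cF_{t-1}$-measurable, and $\theta^\ell-\lambda\xi$ is orthogonal to $\xi$. Hence $\zeta\sim N(0,I/n)$ is independent of $(\cF_{t-1},z_0)$. Proposition~\ref{prop:lin}(iii) therefore applies conditionally, with $w=z_\ell^{t'}-z_\ell^t$ for any $t'\le t$.

We apply it for all values of the parameters, all $\ell,t,t'$, and all $\xi$ in a $\delta$-net of the unit vectors supported in $[t,k]$. We include in this net the vectors $\theta^\ell_{[s,k]}/A_s^\ell$ for $s\ge t$ with $A_s^\ell>0$.

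Next write $\theta^\ell=\|\theta^\ell\|\bar\xi^\ell$ for a unit vector $\bar\xi^\ell$, and put $\bar\zeta_\ell=Z_\ell\bar\xi^\ell$. We also require each of
\begin{equation}\label{eq:conc}
\Phi(Z_1\theta^1,Z_2\theta^2),\qquad\|\bar\zeta_1\|,\qquad\|\eta_\ell(Z_\ell\theta^\ell)\|,\qquad\|\bar\zeta_\ell\pm\eta_\ell(Z_\ell\theta^\ell)\|
\end{equation}
to lie within $\delta$ of its mean. These are $C$-Lipschitz functions of $(\bar\zeta_1,\bar\zeta_2)\sim N(0,I_{p+n}/n)$.

There are at most $(C/\delta)^{Ck}\le\exp(C\delta^3n\log(C/\delta))$ events in all, and each fails with probability at most $Ce^{-c\delta^2n}$. For small $\delta$, they hold together with probability at least $1-Ce^{-c\delta^2n}$. We may thus use them at the random parameters of Step~1.

\emph{Step 3: the four inequalities.} Propositions~\ref{prop:lin}(ii) and~\ref{prop:trace} give
\begin{equation}\label{eq:b2}
|\Delta_t^\ell|\le CN_{t+1}^{1/6}+C\delta^{1/6}.
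\end{equation}
For $\xi$ in the net and with the notation \eqref{eq:split}, equations \eqref{eq:coef} and \eqref{eq:stein} give
\[
\xi^\top d^\ell-\Delta_t^\ell\lambda=\zeta^\top\big[\eta_\ell(z_\ell)-\eta_\ell(z_\ell^t)\big]+O(\delta).
\]
The points $z_0$ and $z_\ell^t$ lie within $u=C(N_{t+1}+|\lambda|+\delta)$ of the good point $z_\ell$. By \eqref{eq:fresh} and Proposition~\ref{prop:lin}(ii), $\|J_\ell(z_0)\zeta\|\le\tau_\ell+Cu^{1/6}$. Now \eqref{eq:taylor} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:a2}
|\xi^\top d^\ell-\Delta_t^\ell\,\xi^\top\theta^\ell|\le\big[\tau_\ell+C(N_{t+1}+|\xi^\top\theta^\ell|)^{1/6}\big]\,\|d^{\ell'}_{[t+1,k]}\|+C\delta^{1/6}.
\end{equation}
After enlarging the last constant, this holds for all unit $\xi$ supported in $[t,k]$.

Let $t<s$ with $A_s^\ell>0$, and take $\zeta=Z_\ell\theta^\ell_{[s,k]}/A_s^\ell$. Applying \eqref{eq:stein} at both times,
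\[
(\Delta_t^\ell-\Delta_s^\ell)A_s^\ell=\zeta^\top\big[\eta_\ell(z_\ell^t)-\eta_\ell(z_\ell^s)\big]+O(\delta).
\]
Use \eqref{eq:taylor} at $z_0=z_\ell^s-A_s^\ell\zeta$, with $u=C(N_{t+1}+A_s+\delta)$. The increment $w=z_\ell^t-z_\ell^s$ has norm at most $N_{t+1}$, and the linear term is at most $\delta$ by \eqref{eq:fresh}. Thus
\begin{equation}\label{eq:c2}
|\Delta_t^\ell-\Delta_s^\ell|A_s^\ell\le C(N_{t+1}+A_s)^{1/6}N_{t+1}+C\delta^{1/6}.
\end{equation}

Finally, the products $\zeta_{\ell,s}^\top q_{\ell,s'}$ with $s\ge t>s'$ form a submatrix of $E$ or of $-E^\top$. Since $w_\ell=Q_\ell\theta^{\ell'}+O(\delta)$, it follows that $\|(Z_\ell^\top w_\ell)_{[t,k]}\|\le CA_t^{\ell'}+C\delta$. Together with \eqref{eq:coef} and $\chi_\ell\ge c$, this gives
\begin{equation}\label{eq:d2}
A_t^\ell\le C(A_t^{\ell'}+N_t+\delta).
\end{equation}

Divide $d^\ell$ and $\Delta^\ell$ by $\sqrt{\tau_\ell}$. The leading coefficient in \eqref{eq:a2} becomes $\sqrt{\tau_1\tau_2}\le1-c$ for both values of $\ell$. Inequalities \eqref{eq:b2}--\eqref{eq:d2} then give the hypotheses of Proposition~\ref{prop:back} with $\nu=C\delta^{1/6}$. Returning to the original scale and using \eqref{eq:decomp},
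\begin{equation}\label{eq:nomemory}
\|d^\ell\|\le C\delta^c,\qquad z_\ell=Z_\ell\theta^\ell+O(\delta^c).
\end{equation}

\emph{Step 4: conclusions.} Put $\sigma=\|\theta^1\|=\|r\|+O(\delta)$ and $\alpha=\|\theta^2\|=\|h\|+O(\delta)$. The two arguments of $\Phi$ in (ii) equal $z_1+O(\delta)$ and $z_2+O(\delta)$. So (ii) follows from \eqref{eq:nomemory} and \eqref{eq:conc}.

By \eqref{eq:coef} and \eqref{eq:nomemory},
\begin{equation}\label{eq:last}
w_\ell=\eta_\ell(Z_\ell\theta^\ell)+O(\delta^c),\qquad\bar\zeta_\ell^\top w_\ell=\chi_\ell\|\theta^\ell\|+O(\delta^c).
\end{equation}
The norms in \eqref{eq:conc} are bounded by $C$. By the Poincar\'e inequality and $n^{-1/2}\le\delta$, their squares are within $C\delta$ of their expected squares. Polarization and \eqref{eq:last} now give (iii).

For (i), expand the square of $W^\top r=\sigma\bar\zeta_1-vh+O(\delta^c)$, using $\|\bar\zeta_1\|^2=p/n+O(\delta)$ and \eqref{eq:last}:
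\[
\|W^\top r\|^2=(p/n-2\hat a\hat v)\|r\|^2+\hat v^2\|h\|^2+O(\delta^c).
\]
Definition \eqref{eq:Rhat} reads $\hat v^2\hat R=(2\hat a\hat v-p/n)\|r\|^2+\|W^\top r\|^2$. Since $\hat v\ge L^{-2}$, this proves (i).
\end{proof}

\section{Functions of standard multivariate normals}\label{sec:gauss}

\subsection{Conditioning on the queries}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Let $P_{\ell,t}$ be the orthogonal projection onto the span of $q_{\ell,1},\dots,q_{\ell,t}$, and let $P_{\ell,t}^\perp=I-P_{\ell,t}$. With auxiliary independent $N(0,I/n)$ vectors $\tilde\zeta_{\ell,t}$, put
\[
\zeta_{2,t}=-P^\perp_{2,t-1}Wq_{1,t}+P_{2,t-1}\tilde\zeta_{2,t},\qquad
\zeta_{1,t}=P^\perp_{1,t}W^\top q_{2,t}+P_{1,t}\tilde\zeta_{1,t}.
\]
Let $\cF_t$ be generated by the answers and the auxiliary vectors up to round $t$. We claim that
\begin{equation}\label{eq:residual}
\text{given $\cF_t$, the matrix $P^\perp_{2,t}WP^\perp_{1,t}$ has the law of $P^\perp_{2,t}\tilde WP^\perp_{1,t}$,}
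\end{equation}
where $\tilde W$ is an independent copy of $W$.

Assume this at time $t-1$. The block $P^\perp_{2,t-1}WP^\perp_{1,t-1}$ splits into the three orthogonal pieces $P^\perp_{2,t-1}Wq_{1,t}$, $q_{2,t}^\top WP^\perp_{1,t}$ and $P^\perp_{2,t}WP^\perp_{1,t}$, which are conditionally independent Gaussians. Round $t$ reveals exactly the first two. This proves \eqref{eq:residual} and gives the conditional law of $(\zeta_{1,t},\zeta_{2,t})$.

By construction, $q_{2,s}^\top Wq_{1,t}$ equals $\zeta_{1,s}^\top q_{1,t}$ if $s<t$, and $-q_{2,s}^\top\zeta_{2,t}$ if $s\ge t$. Therefore
\[
-Wq_{1,t}=P^\perp_{2,t-1}\zeta_{2,t}-\sum_{s<t}(\zeta_{1,s}^\top q_{1,t})\,q_{2,s},\qquad
W^\top q_{2,t}=P^\perp_{1,t}\zeta_{1,t}-\sum_{s\le t}(\zeta_{2,s}^\top q_{2,t})\,q_{1,s}.
\]
Completing both sums to $s\le k$ gives \eqref{eq:rep}. The entries of $E$ are coordinates of the vectors $\zeta_{\ell,t}$ along $\cF_{t-1}$-measurable orthonormal directions, so they are independent $N(0,1/n)$ variables.
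\end{proof}

\subsection{Stein's formula with exponential tails}

The union bound above needs exponential tails, which the classical Gaussian change of variables provides.

\begin{lemma}\label{lem:stein}
Let $G\sim N(0,I_m)$, let $f:\R^m\to\R^m$ be $K$-Lipschitz, and let $0<\lambda\le1/(2K)$ and $u>0$. With probability at least $1-2e^{-u}$,
\[
|G^\top f(G)-\dv f(G)|\le\lambda\big(\|f(G)\|^2+mK^2\big)+u/\lambda .
\]
\end{lemma}

\begin{proof}
The maps $x\mapsto x\pm\lambda f(x)$ are bi-Lipschitz bijections with positive Jacobian determinant. Changing variables in the Gaussian density gives
\[
\E\Big[\det(I_m\pm\lambda\nabla f(G))\exp\big(\mp\lambda G^\top f(G)-\lambda^2\|f(G)\|^2/2\big)\Big]=1.
\]
The power series of the logarithm shows that $\log\det(I_m+M)\ge\tr M-m\|M\|_{op}^2$ when $\|M\|_{op}\le1/2$. Apply Markov's inequality for each sign.
\end{proof}

\section{Derivatives of the proximal maps}

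\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Both maps \eqref{eq:eta} are built from a map of the form
\[
T(x)=\argmin_b\Big\{\tfrac12b^\top Bb-x^\top b+\tfrac1n\sum_jf_j(\sqrt n\,b_j)\Big\},
\]
with $\kappa$-regular $f_j$ and $(\kappa+1/L)I\preceq B\preceq CI$. By strong convexity, $T$ is $L$-Lipschitz. For $\eta_1$, take $f_j=g_j$, $B=v\Sigma$ and $x=\Sigma^{1/2}z+v\Sigma\beta$; then $\eta_1(z)=\Sigma^{1/2}(T(x)-\beta)$. For $\eta_2$, take $f_j=\rho$, $B=I_n/a$ and $x=(n^{-1/2}\ep+z)/a$; then $\eta_2(z)=x-T(x)/a$. In both cases $x=Mz+\text{const}$ with $M$ symmetric and $\|M\|_{op}\le C$, and $\eta$ is an affine map plus or minus $MT(x)$.

\emph{The Jacobian.} Put $B_0=B-(\kappa+1)I$ and $m(z)=\sqrt n\,(x-B_0T(x))$. The optimality conditions read
\begin{equation}\label{eq:kkt}
\sqrt n\,T_j(x)=\px_{f_j}(m_j(z)).
\end{equation}
Let $\Pi$ be diagonal with entries in $[0,1]$. On the support of $\Pi$ we have $\Pi^{-1}+B_0\succeq I/L$. Let $T_\Pi$ be the inverse of this block, padded with zeros. It is symmetric, has norm at most $L$, and is the unique solution of
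\[
T_\Pi=\Pi U_\Pi,\qquad\text{where }U_\Pi=I-B_0T_\Pi .
\]
Since $U_{\Pi'}^\top\Pi'=T_{\Pi'}$, expanding $T_{\Pi'}U_\Pi-U_{\Pi'}^\top T_\Pi$ gives
\begin{equation}\label{eq:resolvent}
T_{\Pi'}-T_\Pi=U_{\Pi'}^\top(\Pi'-\Pi)U_\Pi .
\end{equation}

Let $\Pi(z)=\diag(\px_{f_j}'(m_j(z)))$. The gradient of the Lipschitz function $m_j$ vanishes almost everywhere on $\{m_j\in\mathcal K_{f_j}\}$. Hence the chain rule applies to \eqref{eq:kkt} almost everywhere, and it gives $\nabla T=T_{\Pi(z)}$. We use this expression to define $J(z)$ for every $z$.

Call $z$ good if, for every $u\ge\delta$, at most $Lun$ of the numbers $m_j(z)$ lie within $u$ of $\mathcal K_{f_j}$. At the points $z_1$ and $z_2$ of (i), the optimality conditions are solved by $T=\hb$ and $T=n^{-1/2}(y-X\hb)$, with subgradients $\hat s$ and $\hp$ respectively. So (C4) makes these points good. The definition of the curvature gives $J_1(z_1)=\cR(vI_p)$ and
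\[
J_2(z_2)=a^{-1}I_n-a^{-2}(a^{-1}I_n+D)^{-1}=D(I_n+aD)^{-1}.
\]
This proves (i).

\emph{Secants.} Let $z',z''$ lie within $u$ of a good point $z$, with corresponding points $x',x''$. Let $\tilde\Pi$ be the diagonal matrix of the slopes of $\px_{f_j}$ between $m_j(z')$ and $m_j(z'')$, using the right derivative when these coincide. By \eqref{eq:kkt},
\begin{equation}\label{eq:secant}
T(x')-T(x'')=T_{\tilde\Pi}(x'-x'').
\end{equation}
We claim that
\begin{equation}\label{eq:Pi}
\|\tilde\Pi-\Pi(z)\|_F^2\le Cn\min(1,\bar u),\qquad\bar u=(u+\delta)^{2/3}.
\end{equation}
We may assume $\bar u\le1$, so that $\bar u\ge\delta$. At most $L\bar un$ indices have $m_j(z)$ within $\bar u$ of a kink. Since $m$ is $C\sqrt n$-Lipschitz, at most $Cnu^2/\bar u^2\le Cn\bar u$ indices have $|m_j(z')-m_j(z)|+|m_j(z'')-m_j(z)|>\bar u$. For every other index, the three numbers lie in one smooth piece, and the corresponding entry of $\tilde\Pi-\Pi(z)$ is at most $L\bar u$ in absolute value. This proves \eqref{eq:Pi}. Taking $z''=z'$ and using \eqref{eq:resolvent} gives (ii).

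\emph{Gaussian directions.} Inequality \eqref{eq:stein} is Lemma~\ref{lem:stein} for $f(G)=\sqrt n\,\eta(z_0+\lambda G/\sqrt n)$, with parameters $\delta$ and $\delta^2n$. The bounds \eqref{eq:fresh} follow from Gaussian concentration.

For \eqref{eq:taylor}, consider the centered Gaussian vector $Y=U_{\Pi(z_0)}M\zeta$. It satisfies $\E\|Y\|_4^4\le C/n$, so $\|Y\|_4\le Cn^{-1/4}$ with probability at least $1/2$. By concentration of the distance to this set, with probability at least $1-Ce^{-c\delta^2n}$ there is $Y_0$ with $\|Y_0\|_4\le Cn^{-1/4}$ and $\|Y-Y_0\|\le C\delta$. On this event, \eqref{eq:secant} and \eqref{eq:resolvent} bound the left side of \eqref{eq:taylor} by $C\|z'-z''\|$ times
\[
\|(\tilde\Pi-\Pi(z_0))Y\|\le\|\tilde\Pi-\Pi(z_0)\|_F^{1/2}\,\|Y_0\|_4+C\delta\le C(u+\delta)^{1/6}.
\]
The first step is H\"older's inequality, as the diagonal entries lie in $[-1,1]$. The second uses \eqref{eq:Pi} for both $\tilde\Pi$ and $\Pi(z_0)$.
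\end{proof}

\section{Trace identities}

For convex problems, an identity of the type $\df/n\approx a_0v_0$ below appears in \cite{bellecshen}. The use of Kirszbraun's theorem to localize Stein's formula follows \cite{bellec}.

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Condition on $\cF_k$, which fixes $D$, $S$ and $H$. By \eqref{eq:residual}, we may write $W=W_0+n^{-1/2}P^\perp_{2,k}GP^\perp_{1,k}$, where $W_0$ is fixed, has rank at most $2k$, and $G$ has independent $N(0,1)$ entries. Note that $\mathcal H=\Gamma^\top W^\top DW\Gamma+H$ and
\begin{equation}\label{eq:res2}
\cR(M)-\cR(M')=\cR(M)(M'-M)\cR(M').
\end{equation}
For $\lambda\in\{0,\sqrt\delta\}$ put
\[
R_\lambda=\cR(W^\top DW+\lambda I_p),\qquad a_\lambda=\tfrac1n\tr R_\lambda,\qquad v_\lambda=\tfrac1n\tr[D-DWR_\lambda W^\top D].
\]
Then $v_0=\hat v$ and $\df=\tr[W^\top DWR_0]$.

Let $\mathcal U$ be the open set of $G$ on which $\|W\|_{op}<C$ and $\phi_{\min}(\mathcal H)>1/(2L)$. Outside an event of probability $Ce^{-cn}$, certification implies $G\in\mathcal U$. Fix matrices $M_1,M_2$ of norm at most $C$, and let $\Psi(W)=M_2WR_\lambda M_1$. By \eqref{eq:res2}, the map $f(G)=\sqrt n\,P^\perp_{2,k}\Psi(W)P^\perp_{1,k}$ is $C$-Lipschitz on $\mathcal U$ for the Frobenius norm. Extend it to all $G$ by Kirszbraun's theorem. On $\mathcal U$, the derivative of $\Psi$ in the direction $\dot W$ is
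\[
M_2(I_n-WR_\lambda W^\top D)\,\dot W\,R_\lambda M_1-M_2WR_\lambda\,\dot W^\top DWR_\lambda M_1 .
\]
The linear map $\dot W\mapsto A\dot WB$ has trace $\tr A\tr B$, and $\dot W\mapsto A\dot W^\top B$ has trace $\tr[A^\top B]$. So the second term contributes $O(n)$ to $\dv f$. Removing the projections, which have corank $k$, changes $\dv f$ and $\tr[G^\top f]$ by $O(kn)$.

Apply Lemma~\ref{lem:stein} with parameters $\delta$ and $\delta^2n^2$, and divide by $n^2$. Except with conditional probability $2e^{-\delta^2n^2}$, the event $G\in\mathcal U$ implies
\begin{equation}\label{eq:loop}
\tfrac1n\tr[W^\top M_2WR_\lambda M_1]=\tfrac1n\tr[M_2(I_n-WR_\lambda W^\top D)]\cdot\tfrac1n\tr[R_\lambda M_1]+O(\delta).
\end{equation}
We use this for both values of $\lambda$ and for the pairs
\[
(M_1,M_2)=(I_p,D),\qquad(\cR(uI_p),D),\qquad(I_p,D^2(I_n+uD)^{-1}),
\]
where $u$ ranges over the points of $\delta\mathbb Z\cap[0,C]$ at which the matrices exist and have norm at most $C$. The union bound costs a factor $C/\delta$.

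Suppose now that $\hb$ is certified. The first pair gives $\df/n=v_0a_0+O(\delta)$, so $a_0=\hat a+O(\delta)$. Also $0\le a_0-a_\lambda\le C\lambda$ and $0\le v_\lambda-v_0\le C\lambda$. By (C3), the matrix $\cR(uI_p)$ and its first two derivatives in $u$ are bounded whenever $u\phi_{\min}(\Sigma)\ge\kappa_g+1/L$, and in particular for $u\ge\hat v$. The same is true of $(I_n+uD)^{-1}$ for $0\le u\le\hat a+c$, since $1-\hat a\kappa_\rho\ge L^{-2}$. Thus, up to rounding errors $O(\delta)$, we may take $u=v_\lambda+\lambda$ in the second pair and $u=a_\lambda$ in the third.

Put $\varphi_1(u)=\frac1n\tr\cR(uI_p)$ and $\varphi_2(u)=\frac1n\tr[D(I_n+uD)^{-1}]$. For the second pair, \eqref{eq:loop} says that $\frac1n\tr[M_1(W^\top DW-v_\lambda I_p)R_\lambda]=O(\delta)$. By \eqref{eq:res2}, the matrix inside this trace is $M_1-R_\lambda$. For the third pair, \eqref{eq:loop} rearranges to $\frac1n\tr[DWR_\lambda W^\top D]=\frac{a_\lambda}n\tr M_2+O(\delta)$. Hence
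\begin{equation}\label{eq:fixed}
a_\lambda=\varphi_1(v_\lambda+\lambda)+O(\delta),\qquad v_\lambda=\varphi_2(a_\lambda)+O(\delta).
\end{equation}
At $\lambda=0$ this gives the two trace identities of the proposition. They imply $\tau_\ell\ge c$ by the Cauchy--Schwarz inequality, and $\tau_\ell\le C$ follows from $\|J_\ell\|_{op}\le C$.

Finally, $\varphi_1'(v)=-\tau_1^2$ and $\varphi_2'(a)=-\tau_2^2$. For $\lambda=\sqrt\delta$, put $\dot a=(a_0-a_\lambda)/\lambda$ and $\dot v=(v_\lambda-v_0)/\lambda$, which lie in $[0,C]$. Subtracting the two instances of \eqref{eq:fixed} gives
\[
\dot a=\tau_1^2(1+\dot v)+O(\sqrt\delta),\qquad\dot v=\tau_2^2\dot a+O(\sqrt\delta).
\]
Therefore $\dot a(1-\tau_1^2\tau_2^2)=\tau_1^2+O(\sqrt\delta)\ge c$. Since $0\le\dot a\le C$, this forces $\tau_1\tau_2\le1-c$.
\end{proof}

\section{The backward induction}\label{sec:induction}

\begin{proof}[Proof of Proposition~\ref{prop:back}]
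In this proof, constants depend on $(K,\mu)$. Fix $\lambda\in(0,1]$ with $\omega(2\lambda)\le\mu/(8K)$. It will be decreased once more below, and $\nu$ is taken small after all other constants have been chosen.

Let $t\le t'$, and suppose that $N_{t+1}\le\lambda$ and $\|\theta^\ell_{[t,t']}\|\le\lambda$. Taking $\xi$ proportional to $d^\ell_{[t,t']}$ in \eqref{eq:a} gives
\begin{equation}\label{eq:window}
\|d^\ell_{[t,t']}\|\le(1-\mu)N_{t+1}+|\Delta_t^\ell|\,\|\theta^\ell_{[t,t']}\|+\nu .
\end{equation}

\emph{Late times.} Let $t_0\le k+1$ be the smallest index with $A_{t_0}\le\lambda$. We show that
\begin{equation}\label{eq:late}
N_{t_0}\le C\nu^{1/12}.
\end{equation}
We may assume $t_0\le k$. For $t\ge t_0$, backward induction gives $N_t\le\lambda$. Indeed, if $N_{t+1}\le\lambda$, then \eqref{eq:b} and \eqref{eq:window} with $t'=k$ yield
\[
N_t\le(1-\mu)\lambda+(\omega(\lambda)+\nu)\lambda+\nu\le\lambda .
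\]
By \eqref{eq:b}, the number $\Delta=\max\{|\Delta_t^\ell|:\ell\le2,\ t_0\le t\le k\}$ is then at most $\mu/(4K)$. Since $N_{t+1}\le N_t$, inequality \eqref{eq:window} also gives
\begin{equation}\label{eq:star}
N_t\le(\Delta A_t+\nu)/\mu\qquad(t\ge t_0).
\end{equation}
Inserting this in \eqref{eq:d}, we find that
\begin{equation}\label{eq:comparable}
N_t\le A_t\quad\text{and}\quad A_t^\ell\ge A_t/(2K)\qquad\text{whenever }t\ge t_0\text{ and }A_t\ge\sqrt\nu/2 .
\end{equation}

We bound $\Delta$ by passing through dyadic scales. Fix $t\in[t_0,k]$. If $A_{t+1}\le\sqrt\nu$, then \eqref{eq:star} and \eqref{eq:b} give $|\Delta_t^\ell|\le C\nu^{1/12}$. Otherwise, let $s\in(t,k]$ be the largest index with $A_s\ge A_{t+1}/2$. By \eqref{eq:c}, \eqref{eq:star} and \eqref{eq:comparable},
\[
|\Delta_t^\ell-\Delta_s^\ell|\le\frac{4K}{A_{t+1}}\big[\omega(2A_{t+1})N_{t+1}+\nu\big]\le C_1A_{t+1}^{1/6}\Delta+\frac{C_1\nu}{A_{t+1}},
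\]
where $C_1$ does not depend on $\lambda$. Moreover $A_{s+1}<A_{t+1}/2$. Repeat with $s$ in place of $t$ until the first case occurs. The successive values of $A_{t+1}$ lie in $(\sqrt\nu,\lambda]$ and at least halve at each step. Summing the two geometric series,
\[
\Delta\le10\,C_1\lambda^{1/6}\Delta+2C_1\sqrt\nu+C\nu^{1/12}.
\]
Choose $\lambda$ so that $10\,C_1\lambda^{1/6}\le1/2$. Then $\Delta\le C\nu^{1/12}$, and \eqref{eq:late} follows from \eqref{eq:star}.

\emph{Early times.} For any $t$ with $N_{t+1}\le1$, inequalities \eqref{eq:a} and \eqref{eq:b} give the crude bound
\begin{equation}\label{eq:onestep}
N_t\le C(N_{t+1}^{1/6}+\nu).
\end{equation}
Let $t<t_0$, so that $A_t>\lambda$, and suppose that $N_t\le\lambda/(4K)$. Then \eqref{eq:d} gives $A_t^\ell\ge\lambda/(2K)$. Taking $\xi=\theta^\ell_{[t,k]}/A_t^\ell$ in \eqref{eq:a} shows that
\begin{equation}\label{eq:lip}
|\Delta_t^\ell|\le C_2(N_t+\nu),
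\end{equation}
where $C_2$ may depend on $\lambda$. Put $\lambda'=\min(\lambda,\mu/(2C_2))$.

Partition $[1,t_0-1]$ into intervals from right to left. At each stage take the longest interval $I$ with $\|\theta^1_I\|^2+\|\theta^2_I\|^2\le\lambda'^2$, or a singleton if there is none. Two consecutive intervals together carry squared mass greater than $\lambda'^2$. Hence there are at most $4K^2/\lambda'^2+1$ intervals, whatever the value of $k$.

Consider an interval with right endpoint $t'$, and let $e=N_{t'+1}+\nu$ be smaller than a suitable constant. If the interval is a singleton, \eqref{eq:onestep} gives $N_{t'}\le Ce^{1/6}$. Otherwise, we show by backward induction that $N_t\le4e/\mu$ throughout the interval. If $N_{t+1}\le4e/\mu$, then \eqref{eq:onestep} gives $N_t\le\lambda/(4K)$. So \eqref{eq:window} and \eqref{eq:lip} apply, and
\[
N_t\le N_{t'+1}+(1-\mu)N_t+\tfrac\mu2(N_t+\nu)+\nu .
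\]
This gives $N_t\le4e/\mu$.

In both cases, crossing one interval replaces the bound $e$ by at most $Ce^{1/6}$. Starting from \eqref{eq:late} and crossing a bounded number of intervals, we obtain $N_1\le C\nu^c$. All the smallness requirements on $e$ are met when $\nu$ is small enough.
\end{proof}

\section{A certified minimizer at which the estimate fails}\label{sec:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Here $C,c$ may depend on $\gamma$, and we may assume that $n$ is large. Write $g_0(u)=\varphi(u^2-1)/16$ with $\varphi(t)=(t^2+\gamma^{-4})^{1/2}-\gamma^{-2}$. Then
\[
g_0''(u)=\big(4u^2\varphi''(u^2-1)+2\varphi'(u^2-1)\big)/16\ge-1/8,
\]
and $g_0''$ is bounded and Lipschitz. So Assumptions~\ref{as:loss} and~\ref{as:dist} hold for large $L$, with no kinks. Moreover,
\begin{equation}\label{eq:g0}
g_0''(u)\ge\frac{\gamma^2}{24}-\frac18\ \ \text{if }|u^2-1|\le\gamma^{-2},\qquad g_0(u)\ge\frac{\gamma^{-2}}{40}\ \ \text{otherwise}.
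\end{equation}
For large $\gamma$, a union bound over supports shows that with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:rip}
\|W\|_{op}^2\le2\gamma,\qquad\tfrac34\|x\|^2\le\|Wx\|^2\le2\|x\|^2\quad\text{whenever }|\mathrm{supp}(x)|\le40\gamma^{-2}n .
\end{equation}

\emph{The sublevel set.} Assume \eqref{eq:rip}, and let $\hb$ be any point with $F(\hb)\le\gamma^{-4}$. By \eqref{eq:g0}, the set $I=\{j:|n\hb_j^2-1|>\gamma^{-2}\}$ has at most $40\gamma^{-2}n$ elements. Split $x=x_I+x_{I^c}$ according to $I$. From $\|Wx\|^2\ge\frac12\|Wx_I\|^2-\|Wx_{I^c}\|^2$ we get
\[
x^\top\mathcal Hx\ge\tfrac14\|x_I\|^2+\tfrac{\gamma^2}{50}\|x_{I^c}\|^2 .
\]
It follows that $\df=\tr[W\mathcal H^{-1}W^\top]\le2(4|I|+50p/\gamma^2)\le n/2$. Also $\df\ge\|W\|_F^2/\|\mathcal H\|_{op}\ge cn$. Hence $\hat v=1-\df/n\ge1/2$ and $\hat a\le1$.

The inequality $|u^2-1|\le16g_0(u)+\gamma^{-2}$ gives $\big|\|\hb\|^2-\gamma\big|\le1$. Finally, $\|r\|^2\le2\gamma^{-4}$, so $|\hat R|\le12\gamma\|r\|^2\le1$. For a suitable $L=L(\gamma)$, we have shown that on \eqref{eq:rip},
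\begin{equation}\label{eq:sub}
F(\hb)\le\gamma^{-4},\ \ \|\nabla F(\hb)\|\le\delta\quad\Longrightarrow\quad\hb\text{ is $\delta$-certified},\ \ \hat R\le1,\ \ \|\hb\|^2\ge\gamma-1 .
\end{equation}

\emph{Proof of (i).} We use a second moment argument of the kind familiar from the symmetric binary perceptron \cite{aubin}. Let $\theta=e^{\gamma/2}-1$ and $Y=\sum_x\exp(-\theta\|Xx\|^2/2)$, where $x$ ranges over $\{\pm p^{-1/2}\}^p$. Then $\E Y=2^p(1+\theta)^{-n/2}$. Let $q$ be the inner product of two independent uniform points of this cube, and let $t=\theta/(1+\theta)$. By convexity in $q^2$,
\[
-\log(1-t^2q^2)\le-q^2\log(1-t^2)\le q^2\gamma/2 .
\]
Since $\sqrt p\,q$ is $1$-sub-Gaussian,
\[
\E Y^2/(\E Y)^2=\E(1-t^2q^2)^{-n/2}\le\E e^{pq^2/4}\le\sqrt2 .
\]
By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with probability at least $1/6$. On that event, $\min_x\|Xx\|^2\le(n\gamma/2+2\log2)/\theta$. The function $\min_x\|Xx\|$ is $1$-Lipschitz in $X$, so concentration gives $\min_x\|Xx\|^2\le n\gamma/\theta$ with probability at least $1-Ce^{-cn}$.

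For a minimizing $x$, the penalty vanishes at $b=\sqrt\gamma\,x$. With $\beta=0$,
\[
F(b)\le\gamma^2/\theta+e^{-\gamma/2}\le e^{-\gamma/4}\le\gamma^{-4}.
\]
As $F$ is smooth and coercive, global minimizers exist and are stationary. Now (i) follows from \eqref{eq:sub}.

\emph{Proof of (ii) and (iii).} On \eqref{eq:rip}, the gradient of $F$ is $\Lambda$-Lipschitz with $\Lambda=2\gamma+\sup|g_0''|$. A gradient step of size $1/\Lambda$ decreases $F\ge0$ by at least $\|\nabla F\|^2/(2\Lambda)$. Started from a point with $F\le\gamma^{-4}$, gradient descent therefore reaches the hypothesis of \eqref{eq:sub} within $\lceil2\Lambda\delta^{-2}\rceil$ steps. This proves (iii), because there $F(\beta)=\|\ep\|^2/(2n)\le\gamma^{-4}$.

For (ii), fix a constant $\delta$ for which the error bound in Theorem~\ref{thm:main}(i) is at most $1$. Given an algorithm with $k\le\delta^3n/2$ rounds, append these gradient steps, which cost two rounds each, and return the iterate with the smallest gradient. The total number of rounds is at most $\delta^3n$ for large $n$. If \eqref{eq:rip} holds and the original output has $F\le\gamma^{-4}$, then by \eqref{eq:sub} the new output is $\delta$-certified and has $R-\hat R\ge\gamma-2>1$. By Theorem~\ref{thm:main}, this has probability at most $Ce^{-cn}$.
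\end{proof}

\end{document}
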